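# Stochastic Curvature Flow for Learning Mean Field Games with Random Nonlinear Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient algorithms for mean field games (MFGs) require the population to act on the agents either weakly or with a prescribed sign. In the worst case, some such condition is unavoidable. We show that random interactions need neither. Take any monotone MFG, with any population-independent transition kernel, and add to its reward a Gaussian random polynomial of $n$ population features, of any fixed degree $d$ and any fixed strength. For every fixed $\varepsilon>0$, we find an $\varepsilon$-equilibrium of the resulting unregularized game in polynomial time, with probability tending to one. The algorithm queries the interaction $O(n)$ times, whereas identifying it takes order $n^d$ queries. We also prove that $\Omega(n)$ queries are necessary. The result follows from a general theorem: $y=G(\Phi(y))$ can be solved approximately in polynomial time for every bounded, Lipschitz, monotone map $\Phi$ and a Gaussian polynomial map $G$. No symmetry or product structure is required of $\Phi$. The main tool is a discrete mean curvature flow for monotone maps, with estimates independent of the dimension.

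## 1 Introduction

Mean field games (Huang et al., 2006; Lasry and Lions, 2007) replace a game among many agents by a consistency condition between one agent's policy and the population. Their use in learning rests on the hope that this condition is tractable.

The main guarantees to date restrict the interaction in one of two ways. 1) *Contractivity* asks that it be weak (Guo et al., 2019; Zhang et al., 2025; Akbas et al., 2026). 2) *Monotonicity* and *herding* prescribe its sign (Perrin et al., 2020; Zeng et al., 2025; Aydın et al., 2026). Zhang et al. (2025), our starting point, prove that their single-loop method SemiSGD converges when the Lipschitz constants are small, and they leave general MFGs open. A worst-case answer is not expected, because the problem is PPAD-complete (Yardim et al., 2024).

This leaves three questions. 1) Is a *typical* strong, nonlinear interaction hard? 2) If it is not, does the answer depend on the agents' dynamics? 3) How much of the interaction must be observed?

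**Main results.** We answer these questions for Gaussian interactions.

- We give a polynomial-time approximation scheme for $y=G(\Phi(y))$, where $\Phi$ is an arbitrary bounded, Lipschitz, monotone black box and $G$ is a Gaussian polynomial map (Theorem 1). No constant is assumed small.
- Every monotone MFG therefore remains solvable after a random interaction of any strength and degree is added, whatever its transition kernel (Theorem 2). The resulting game is in general neither contractive, monotone, nor potential.
- The query complexity of this class is $\Theta(n)$ at every sufficiently small fixed accuracy, for every degree (Theorems 2 and 3).
- We construct a discrete mean curvature flow that preserves monotonicity exactly and obeys a dimension-free energy bound (Lemmas 1 and 2).

The randomness is essential. For a worst-case Lipschitz $G$, constant accuracy requires $2^{\Omega(n)}$ queries (Rubinstein, 2016). For a worst-case affine $G$ of bounded norm, the problem contains weak approximate equilibria of bounded-degree polymatrix games. These are PPAD-hard under the PCP-for-PPAD conjecture (Babichenko et al., 2016), of which a proof has been announced (OpenAI, 2026).

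**Related work.** Huang et al. (2024) learn general MFGs from polynomially many samples, but not in polynomial time. Algorithms are known for random two-player games (Bárány et al., 2007) and for games with averaged payoffs on random graphs (Yau, 2021). Work in statistical physics predicts that strong asymmetric random interactions make the natural dynamics chaotic (Sompolinsky et al., 1988; Galla and Farmer, 2013), and it counts their equilibria (Lacroix-A-Chez-Toine et al., 2026).

Our method descends from algorithms for spin glasses. Building a solution from small orthogonal steps is due to Subag (2021) and Montanari (2019). Preceding these steps by a contractive phase appears in Sellke (2024). The closest works are Montanari and Subag (2023), who solve random equations on the sphere in two such phases, and Jekel et al. (2024), who optimize over the cube with Gaussian steps and random matrix estimates that are uniform in the iterate. We use all of these ideas. In those works, rotation invariance or a product structure reduces the analysis to a scalar equation. The feasible populations of an MFG have neither, and Lemmas 1 and 2 replace that reduction.

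The flow is suggested by the martingale representation of mean curvature flow (Soner and Touzi, 2003) and by its invariant classes (Smoczyk and Wang, 2002; Tsui and Wang, 2004). We use no results from that theory.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For matrices, $\langle A,A'\rangle_2=\operatorname{tr}(A^TA')/n$, and $\|\cdot\|_2$ is the associated norm. A *standard vector* has law $N(0,I_n/n)$, and $\xi,\zeta$ always denote independent standard vectors. A map is *monotone* if $\langle\Phi(y)-\Phi(y'),y-y'\rangle\ge0$. Constants $c,C$ never depend on $n$. For random quantities, $o(1)$ means convergence to zero in probability. Running time counts real arithmetic operations and Gaussian samples.

## 2 Mean field games with random interactions

### 2.1 Populations and equilibria

Let $\mathcal S,\mathcal A$ be finite state and action spaces, $P$ a transition kernel, $\nu$ a distribution on $\mathcal S$, and $\gamma\in[0,1]$. The feasible populations form the polytope $\mathcal M$ of distributions $\mu$ on $\mathcal S\times\mathcal A$ with

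$$\sum_a\mu(s',a)=(1-\gamma)\nu(s')+\gamma\sum_{s,a}P(s'\mid s,a)\mu(s,a).$$

The policy behind $\mu$ is $\pi(a\mid s)\propto\mu(s,a)$. The case $\gamma=1$ is the stationary average-reward game. It includes finite-horizon games, by putting time into the state and restarting after the last step. For $\gamma<1$, each agent leaves with probability $1-\gamma$ per step and is replaced by a draw from $\nu$.

**Definition 1 (Mean field equilibrium).** Given a reward $r(s,a,\mu)$, a population $\mu\in\mathcal M$ is an $\varepsilon$-*equilibrium* if

$$\operatorname{Expl}(\mu):=\max_{\mu'\in\mathcal M}\langle r(\cdot,\cdot,\mu),\mu'-\mu\rangle\le\varepsilon .$$

### 2.2 Random interactions

**Definition 2 (Gaussian interaction).** Let $\kappa(t)=\sum_{p=0}^d\kappa_pt^p$, with $d\ge1$ and $\kappa_p\ge0$. Put $\psi(x)=(\sqrt{\kappa_p}\,x^{\otimes p})_{0\le p\le d}$ for $x\in\mathbb R^n$. The Gaussian interaction is $G(x)=\mathbf J\psi(x)$, where $\mathbf J$ has $n$ rows and independent $N(0,1/n)$ entries.

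Thus the coordinates of $G$ are independent Gaussian polynomials with covariance $\kappa(\langle x,x'\rangle)/n$. Given features $\phi:\mathcal S\times\mathcal A\to\mathbb R^n$, we study the reward

$$r(s,a,\mu)=r_0(s,a,\mu)+\langle\phi(s,a),G(x(\mu))\rangle,\qquad x(\mu)=\sum_{s,a}\mu(s,a)\phi(s,a).\tag{1}$$

The second term has the form of the reward in the linear MFGs of Zhang et al. (2025). The base game $(\mathcal M,r_0,\phi)$ is known and does not depend on $G$. The interaction is unknown, and a *query* returns $G(x)$ at a chosen parameter $x\in\mathbb R^n$.

**Assumption 1 (Monotone base game).** The reward $r_0$ is Lipschitz in $\mu$, and $\langle r_0(\mu)-r_0(\mu'),\mu-\mu'\rangle\le0$ on $\mathcal M$.

**Assumption 2 (Normalization).** $|x(\mu)|\le1$ for all $\mu\in\mathcal M$.

Assumption 1 allows any population-independent reward and any increasing congestion cost.

**Example 1 (State interactions).** Let $\mathcal S=\{1,\dots,n\}$. Let $P,\nu$ be arbitrary, with entries at most $\Lambda/n$ for a constant $\Lambda$. The features $\phi(s,a)=\sqrt{n/\Lambda}\,e_s$ satisfy Assumption 2. Each state then receives an independent random polynomial of the state distribution as an additional reward, of order one.

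**Example 2 (Two actions).** Let $\mathcal S=\{1,\dots,n\}$, $\mathcal A=\{\pm1\}$, $\gamma=0$, and let $\nu$ be uniform. Take $r_0(s,a)=a$ and $\phi(s,a)=a\sqrt n\,e_s$. If $a_s$ is the mean action at $s$, then $x_s=a_s/\sqrt n$ and

$$\operatorname{Expl}=\frac1n\sum_s(|u_s|-a_su_s),\qquad u_s=1+\sqrt n\,G_s(x).$$

The dynamics enter the problem only through the following map.

**Proposition 1 (Response map).** Fix $\alpha>0$. For $y\in\mathbb R^n$, consider the monotone game with reward $r_0+\langle\phi,y-\alpha x(\mu)\rangle$. All its equilibria have the same feature mean $\Phi(y)$. The map $\Phi$ is monotone, $1/\alpha$-Lipschitz, and bounded by $1$. If $\mu$ is an $\eta$-equilibrium of this game, then $|x(\mu)-\Phi(y)|^2\le\eta/\alpha$, and in game (1),

$$\operatorname{Expl}(\mu)\le\eta+2\alpha+2|y-G(x(\mu))|.$$

The proof is in Appendix A. It remains to solve $y\simeq G(\Phi(y))$.

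## 3 Stochastic curvature flow

The idea is to smooth $\Phi$ until fixed-point iteration barely converges, and then undo the smoothing by small random steps. Each step should be tangent to the graph of the smoothed response and almost tangent to the constraint $y=G(x)$. Such steps turn out to be isotropic in the tangent plane of the graph, for a suitable metric. The smoothing that they undo is therefore mean curvature flow.

Let $\Phi$ be monotone, $L_0$-Lipschitz, and bounded by $1$, and let $\varepsilon\le1$. By rescaling $y$, we may assume $\kappa(4)\le1$ and $\kappa'(4)\le1$. The strength of the interaction then sits in $L_0$ and $\varepsilon$. By the standard net bound for Gaussian tensors, there is $B=B(\kappa)\ge1$ for which the following event has probability $1-o(1)$:

$$\mathcal E:\quad G,\ DG,\ D^2G,\ D^3G\text{ have multilinear norm at most }B\text{ on }\{|x|\le3\}.$$

Set

$$m=\frac{\varepsilon}{12B},\qquad\lambda=\frac{m}{1+(L_0+1)^2},\qquad L=\frac1\lambda,\qquad\theta=\frac{\varepsilon^2}{2000}.$$

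The number of steps $K$ is a large constant, fixed in Appendix C.2.

### 3.1 A flow of monotone maps

Write $\Delta$ for a difference between two arguments. Let $\mathcal F$ be the class of maps $F:\mathbb R^n\to\mathbb R^n$ with

$$\langle\Delta F,\Delta y\rangle\ge\lambda(|\Delta F|^2+|\Delta y|^2).$$

Its members are $L$-Lipschitz, and it contains $\Phi+m\,\mathrm{id}$. For $F\in\mathcal F$, a step size $\delta>0$, and an $n\times n$ matrix $\sigma$, define

$$\bar F(y,\sigma)=\mathbb E F(y+\sqrt\delta\sigma\xi),\qquad T_F(y,\sigma)=\frac n{\sqrt\delta}\,\mathbb E\big[F(y+\sqrt\delta\sigma\xi)\xi^T\big].$$

Then $\bar F+\sqrt\delta\,T_F\xi$ is the best affine approximation of $F(y+\sqrt\delta\sigma\xi)$ in mean square.

**Definition 3 (Frame).** For $b\ge0$, a $b$-*frame* is a pair of $n\times n$ matrices $(\sigma,\tau)$ such that $\sigma^T\sigma+b^2\tau^T\tau=I$, and $\sigma+b\tau$ is symmetric with $\sigma+b\tau\succeq I$.

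**Lemma 1 (One step).** For $F\in\mathcal F$, $b\ge0$ and every $y$, there is a unique $b$-frame $(\sigma(y),\tau(y))$ with $\tau=T_F(y,\sigma)$. The map $y\mapsto\bar F(y,\sigma(y))$ belongs to $\mathcal F$. Both $\sigma$ and $\tau$ are $L/\sqrt\delta$-Lipschitz in $y$ for $\|\cdot\|_2$, and

$$\|\sigma\|\le1,\qquad\|\tau\|\le L,\qquad\|\sigma^{-1}\|,\|\tau^{-1}\|\le L(1+bL),\qquad\|\sigma-I\|\le2bL.$$

The parameters of the flow range over the box

$$q\in[0,1],\qquad\delta\in[K^{-2},6/K],\qquad b_1,\dots,b_{K-1}\in[\theta/(4KL^2),2],\tag{2}$$

and we set $b_0=0$. Start from $F_K=\Phi+m\,\mathrm{id}$. For $k=K-1,\dots,0$, apply Lemma 1 to $F_{k+1}$ and $b_k$. This gives a frame $(\sigma_k,\tau_k)$ and a map $F_k(y)=\bar F_{k+1}(y,\sigma_k(y))$. The *reference process* is

$$Y_0=\sqrt q\,\xi_0,\qquad Y_{k+1}=Y_k+\sqrt\delta\,\sigma_k(Y_k)\xi_{k+1}.$$

It does not involve $G$. Both $Y_k$ and $F_k(Y_k)$ are martingales. The next lemma shows that their steps are nearly linear. Put

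$$R_k(y,w)=F_{k+1}(y+\sqrt\delta\sigma_k(y)w)-F_k(y)-\sqrt\delta\,\tau_k(y)w.$$

**Lemma 2 (Energy bound).** $\sum_{k=1}^{K-1}\mathbb E|R_k(Y_k,\xi)|^2\le18L^6\delta$.

### 3.2 Calibration

Define

$$s_k=\mathbb E|F_k(Y_k)|^2,\qquad g_k^2=\mathbb E\|\tau_k(Y_k)\|_2^2,\qquad\chi_k=\sqrt{\kappa'(s_k)}\,g_k.$$

The steps described above are available when $\chi_k$ is slightly less than one. We call the parameters *admissible* if $|q-\kappa(s_0)|\le1/n$, $\chi_0\le1-\theta$, and one of the following holds:

- *Stable case:* $\delta=K^{-2}$.
- *Critical case:* $1-4\theta\le\chi_k\le1-\theta$ for all $0\le k<K$.

**Proposition 2 (Calibration).** Admissible parameters exist. They can be found with probability $1-o(1)$, using $n^C$ operations and evaluations of $\Phi$ and no queries to $G$.

### 3.3 The algorithm

Put $\vartheta_k(y)=1-\kappa'(|F_k(y)|^2)\|\tau_k(y)\|_2^2$.

**Algorithm 1 (Stochastic curvature flow).**

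1. Find admissible parameters.
2. Starting from $\sqrt q\,\xi$, apply $y\mapsto G(F_0(y))$ a total of $\ell=\lceil\theta^{-1}\log(2/\theta)\rceil$ times. Call the result $y_0$. In the stable case, return $y_0$.
3. Set $y_1=y_0+\sqrt\delta\,\xi$, with a fresh $\xi$.
4. For $k=1,\dots,K-1$, evaluate $x_k=F_k(y_k)$ and $(\sigma,\tau,\vartheta)=(\sigma_k,\tau_k,\vartheta_k)(y_k)$. Report failure if $\vartheta\le0$. Otherwise draw fresh $\zeta,\zeta'$, let $w$ minimize
$$\big|(\sigma-DG(x_k)\tau)w-\sqrt\vartheta\,\zeta\big|^2+\big|b_k\vartheta\,\tau w-\sqrt\vartheta\,\zeta'\big|^2,\tag{3}$$
and set $y_{k+1}=y_k+\sqrt\delta\,\sigma w$.
5. Return $y_K$.

The direction $w$ nearly solves the linearized equation, so it depends strongly on $G$. Even so, it looks like a standard vector to every test that does not involve $G$. Write $y\approx Y$ if $h(y)-\mathbb Eh(Y)=o(1)$ for every sequence of deterministic $O(1)$-Lipschitz functions $h:\mathbb R^n\to\mathbb R$.

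**Lemma 3 (Gaussian directions).** Let $\sigma,\tau$ be deterministic matrices with $\sigma^T\sigma+b^2\tau^T\tau=I$, and put $\vartheta=1-\|\tau\|_2^2$. Suppose that $b$, $\vartheta$ and the singular values of $\tau$ lie in $[1/C,C]$. Let $J$ be an $n\times n$ matrix with independent $N(0,1/n)$ entries. Then the minimizer of

$$|(\sigma-J\tau)w-\sqrt\vartheta\zeta|^2+|b\vartheta\tau w-\sqrt\vartheta\zeta'|^2$$

satisfies $w\approx\xi$.

Lemmas 1 and 2 and Proposition 2 are proved in Appendix B. Lemma 3 is proved in Appendix C.

## 4 Query and time complexity analysis

**Theorem 1 (Fixed points).** Fix $\kappa$, $L_0$ and $\varepsilon>0$. There is a constant $C$ with the following property. For every monotone $L_0$-Lipschitz map $\Phi:\mathbb R^n\to\mathbb R^n$ with $|\Phi|\le1$, Algorithm 1 returns $y$ with

$$|y-G(\Phi(y))|\le\varepsilon$$

with probability $1-o(1)$, uniformly in $\Phi$. It can be implemented with $Cn$ queries to $G$ and $n^C$ operations and evaluations of $\Phi$. Each query and each evaluation may have error $n^{-C}$.

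**Theorem 2 (Mean field games).** Fix $\kappa$ and $\varepsilon>0$, and let Assumptions 1 and 2 hold. Let $N$ bound $n$, $|\mathcal S||\mathcal A|$, $\sup|\phi|$, $\sup|r_0|$, and the Lipschitz constant of $r_0$. An $\varepsilon$-equilibrium of game (1) can be found with $Cn$ queries in time $N^C$, where $C=C(\kappa,\varepsilon)$. The success probability tends to one as $n\to\infty$, uniformly in the base game.

Both proofs are in Appendix C. The number of queries is independent of the numbers of states and actions, and the degree affects only its constant. If queries carry independent noise of bounded variance, averaging gives the same conclusion from polynomially many observations.

**Remark (Scope).** The constant $C$ grows quickly with $1/\varepsilon$ and with the strength of the interaction, so Algorithm 1 is not meant as a practical method. It may query parameters $x$ that no feasible population produces. The transitions do not depend on the population. Theorem 2 also does not cover the criterion of Zhang et al. (2025), which pairs a discounted objective with an undiscounted stationary population. The response map for that criterion need not be monotone.

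## 5 A matching lower bound

**Theorem 3 (Query lower bound).** For every nonconstant $\kappa$ there is $c>0$ with the following property. In Example 2, any adaptive randomized algorithm that makes at most $cn$ queries finds a $c$-equilibrium with probability $o(1)$.

The proof is in Appendix D. Fixed-point iteration, fictitious play, mirror descent and SemiSGD evaluate the reward at one population per iteration. None of them can therefore have a dimension-free rate on this class, even with exact updates.

## 6 Conclusion

Adding a Gaussian interaction to a monotone MFG can destroy monotonicity and contractivity, but it leaves the game solvable in polynomial time at every fixed accuracy. This holds for every transition kernel, degree and strength, and linearly many queries are both necessary and sufficient. Two questions remain open: whether the running time can be polynomial in $1/\varepsilon$, and whether Theorem 1 holds for non-monotone $\Phi$.

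# Appendix

We use two Gaussian inequalities throughout. For a Lipschitz map $H$, the Poincaré inequality gives $\mathbb E|H(\xi)-\mathbb EH(\xi)|^2\le\mathbb E\|DH(\xi)\|_2^2$. For a $1$-Lipschitz function $h$, Gaussian concentration gives $\Pr(|h(\xi)-\mathbb Eh(\xi)|>t)\le2e^{-nt^2/2}$. In Appendices B and C, constants may depend on $\kappa,L_0,\varepsilon,K$. They are uniform in $\Phi$ and over the box (2).

## A Proof of Proposition 1

An equilibrium $\mu_y$ exists because the reward is continuous and $\mathcal M$ is compact and convex. Test the equilibrium inequality for $y$ at $\mu_{y'}$, test the one for $y'$ at $\mu_y$, and add. Assumption 1 gives

$$\langle\Delta x,\Delta y\rangle\ge\alpha|\Delta x|^2.$$

This proves uniqueness of the feature mean, monotonicity, and the Lipschitz bound. The same computation for $\mu_y$ and an $\eta$-equilibrium $\mu$ gives $\alpha|x(\mu)-\Phi(y)|^2\le\eta$.

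At $\mu$, the rewards of the two games differ by $\langle\phi,G(x(\mu))-y+\alpha x(\mu)\rangle$. Any two feasible feature means are within distance $2$, which gives the last claim. ∎

## B Analysis of the flow

### B.1 Proof of Lemma 1

Apply the inequality defining $\mathcal F$ at $y+\sqrt\delta\sigma\xi$ and $y'+\sqrt\delta\sigma'\xi$, and take expectations. Bessel's inequality gives

$$\langle\Delta\bar F,\Delta y\rangle+\delta\langle\Delta T_F,\Delta\sigma\rangle_2\ge\lambda\big(|\Delta y|^2+|\Delta\bar F|^2+\delta\|\Delta\sigma\|_2^2+\delta\|\Delta T_F\|_2^2\big).\tag{4}$$

In particular, $T_F(y,\cdot)$ is $\lambda$-strongly monotone and $L$-Lipschitz for $\|\cdot\|_2$.

For invertible $\sigma$, Gaussian integration by parts gives $T_F=\bar D\sigma$, where $\bar D=\mathbb E\,DF(y+\sqrt\delta\sigma\xi)$. Here $\|\bar D\|\le L$, and the symmetric part of $\bar D$ is at least $\lambda I$. By continuity, for every $\sigma$,

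$$\sigma^TT_F+T_F^T\sigma\succeq0,\qquad\lambda^2\sigma^T\sigma\preceq T_F^TT_F\preceq L^2\sigma^T\sigma.\tag{5}$$

**Frames are antimonotone.** We use the coordinates $U=\sigma+b\tau$ and $V=\sigma-b\tau$ of Minty (1962). A pair is a frame exactly when $\|V\|\le1$ and $U=\Gamma(V):=(2I-V^TV)^{1/2}$. For two such pairs,

$$U\,\Delta U+\Delta U\,U'=-(V^T\Delta V+\Delta V^TV').$$

Take the inner product with $\Delta U$. Since $U,U'\succeq I$, we get $2\|\Delta U\|_2^2\le2\|\Delta U\|_2\|\Delta V\|_2$. So $\Gamma$ is nonexpansive. Hence, for a $b$-frame and a $b'$-frame,

$$\langle\sigma-\sigma',\,b\tau-b'\tau'\rangle_2=\tfrac14\big(\|\Delta U\|_2^2-\|\Delta V\|_2^2\big)\le0.\tag{6}$$

**Existence and uniqueness.** If $b=0$, the frame condition says $\sigma=I$. Let $b>0$, and put $\tau=T_F(y,\sigma)$. The map $\sigma\mapsto U$ is Lipschitz and strongly monotone, so it is a bijection. Moreover,

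$$\|\Delta U\|_2^2-\|\Delta V\|_2^2\ge4b\lambda\|\Delta\sigma\|_2^2\ge4b\lambda(1+bL)^{-2}\|\Delta U\|_2^2.$$

Thus $U\mapsto V$ is a strict contraction. Let $\Pi$ truncate singular values at $1$. This is the $\|\cdot\|_2$-projection onto $\{\|V\|\le1\}$, so $U\mapsto\Gamma(\Pi V)$ is also a strict contraction. At its fixed point, (5) gives

$$V^TV\preceq U^2=2I-(\Pi V)^T\Pi V.$$

This forces $\|V\|\le1$, so the fixed point is a frame. Conversely, every frame with $\tau=T_F(y,\sigma)$ gives a fixed point.

**Bounds.** Along $y\mapsto\sigma(y)$, the second term of (4) is nonpositive by (6), and it vanishes if $b=0$. Dropping it shows that the new map lies in $\mathcal F$. It also shows $\delta(\|\Delta\sigma\|_2^2+\|\Delta\tau\|_2^2)\le L^2|\Delta y|^2$.

The frame identity and (5) give $(1+b^2L^2)^{-1}I\preceq\sigma^T\sigma\preceq I$, and then the bounds on $\tau$ and on the inverses. Finally, $I\preceq U\preceq(1+bL)I$ and $\|\sigma-U\|\le bL$, so $\|\sigma-I\|\le2bL$. ∎

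### B.2 Proof of Lemma 2

For $k\ge1$, $Y_k$ has a density, because every $\sigma_j$ is invertible. The Lipschitz maps below are therefore almost surely differentiable at the points where we evaluate them. Condition on $Y_k=y$, and write

$$D=DF_k(y),\qquad D'=DF_{k+1}(Y_{k+1}),\qquad\bar D=\mathbb ED',\qquad Wv=v+\sqrt\delta\,(\partial_v\sigma_k)\xi_{k+1}.$$

Then $\mathbb EW=I$. Differentiating the definitions of $F_k$ and $\tau_k$ under the expectation gives $D=\mathbb E[D'W]$ and

$$\mathbb E\langle Wv,D'Wv\rangle=\langle v,Dv\rangle+\delta\langle\partial_v\sigma_k,\partial_v\tau_k\rangle_2\le\langle v,Dv\rangle,\tag{7}$$

where the inequality follows from (6).

**The frames vary little.** Let $H,H'$ be the inverses of the symmetric parts of $D,D'$. They lie between $\lambda I$ and $LI$. Inequality (7) says that $\mathbb E[W^TH'^{-1}W]\preceq H^{-1}$. Expanding the product, we obtain

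$$0\preceq\mathbb E\big[(WH-H')^TH'^{-1}(WH-H')\big]\preceq\mathbb EH'-H.$$

Consequently,

$$\lambda\,\mathbb E\|WH-H'\|_2^2\le\langle I,\mathbb EH'-H\rangle_2,\qquad\mathbb E\|H'-H\|_2^2\le\mathbb E\|H'\|_2^2-\|H\|_2^2.$$

The second bound uses $\langle H,\mathbb EH'-H\rangle_2\ge0$. After averaging over $Y_k$, both right-hand sides telescope in $k$, to at most $L$ and $L^2$ respectively. Since $(W-I)H=(WH-H')+(H'-H)$,

$$\sum_k\mathbb E\|W-I\|_2^2\le2L^2(L^2+L^2)=4L^4.\tag{8}$$

**The Jacobians vary little.** Conditionally on $Y_k$, let $a=\mathbb E\|D'-\bar D\|_2^2=\mathbb E\|D'\|_2^2-\|\bar D\|_2^2$. We have $D-\bar D=\mathbb E[(D'-\bar D)(W-I)]$ and $\|D+\bar D\|\le2L$. Hence

$$\|D\|_2^2-\|\bar D\|_2^2\le2L\,\mathbb E\big[\|D'-\bar D\|_2\|W-I\|_2\big]\le\tfrac a2+2L^2\,\mathbb E\|W-I\|_2^2.$$

Rearranging gives

$$a\le2\big(\mathbb E\|D'\|_2^2-\|D\|_2^2\big)+4L^2\,\mathbb E\|W-I\|_2^2.$$

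By telescoping and (8), $\sum_k\mathbb Ea\le2L^2+16L^6\le18L^6$.

Finally, $R_k(y,\xi)$ has mean zero, and its Jacobian in $\xi$ is $\sqrt\delta(D'-\bar D)\sigma_k$. The Poincaré inequality gives $\mathbb E|R_k(y,\xi)|^2\le\delta a$. ∎

### B.3 Proof of Proposition 2

By backward induction, $|F_k(y)-my|\le1$. Also $\mathbb E|Y_k|^2\le q+K\delta\le7$. Since $m\le1/4$, the martingale property and Bessel's inequality give

$$s_0\le\dots\le s_K\le3,\qquad\sum_{k<K}\delta g_k^2\le3.\tag{9}$$

**Continuity.** We claim that $F_k,\sigma_k,\tau_k$ are $C$-Lipschitz in $(\delta,b_1,\dots,b_{K-1})$, uniformly in $y$, with matrices measured in $\|\cdot\|_2$. Suppose this holds for $F=F_{k+1}$, and let primes denote a second parameter value. Subtracting $F(y)$ inside the definition of $T_F$ and using Bessel's inequality shows that $T_F(y,\sigma)$ is $C$-Lipschitz in the parameters for $\|\sigma\|\le1$. For $k\ge1$, inequality (6) and strong monotonicity give

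$$b_k\lambda\|\sigma_k-\sigma_k'\|_2\le\|b_kT_F(y,\sigma'_k)-b_k'\tau_k'\|_2.$$

The right-hand side is at most $C$ times the distance between the parameters. Since $\sigma_0=I$, the claim follows for all $k$. Coupling the reference processes through the same $\xi_j$ shows that $s_k$ and $\chi_k^2$ are $C$-Lipschitz in $(\sqrt q,\delta,b_1,\dots,b_{K-1})$.

**Small weights cannot lower $\chi$ by much.** Let $k\le K-2$, $b=b_{k+1}$, and $\tilde F=\bar F_{k+2}(\cdot,I)$. Then $D\tilde F=T_{F_{k+2}}(\cdot,I)$. Since $\|\sigma_{k+1}-I\|\le2bL$,

$$|F_{k+1}-\tilde F|\le2bL^2\sqrt\delta,\qquad\|\tau_{k+1}-D\tilde F\|_2\le2bL^2.$$

By the first bound and Bessel's inequality, $\tau_k(Y_k)$ is within $2bL^2$ in $\|\cdot\|_2$ of

$$T_{\tilde F}(Y_k,\sigma_k)=\mathbb E[D\tilde F(Y_{k+1})\mid Y_k]\,\sigma_k.$$

The second bound and Jensen's inequality then give $g_k\le g_{k+1}+4L^2b$. Since $\kappa'(s_k)\le\kappa'(s_{k+1})\le1$,

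$$\chi_{k+1}\ge\chi_k-4L^2b_{k+1}.\tag{10}$$

**Existence.** Put $\chi_*=1-2\theta$. Consider the map

$$q\mapsto\kappa(s_0),\qquad\delta\mapsto\delta+\chi_0-\chi_*,\qquad b_k\mapsto b_k+\chi_k-\chi_*\quad(k\ge1),$$

followed by projection onto the box (2). It has a fixed point by Brouwer's theorem. At that point, $\chi_k\le\chi_*$ for all $k\ge1$. Otherwise $b_k=2$, and the frame identity would give $\chi_k\le g_k\le1/2$.

If $\chi_0<\chi_*$, then $\delta=K^{-2}$, which is the stable case.

Suppose $\chi_0\ge\chi_*$. For each $k\ge1$, either $\chi_k=\chi_*$ or $b_k$ is at its lower endpoint. In the latter case, (10) gives $\chi_k\ge\chi_{k-1}-\theta/K$. So $g_k\ge\chi_k\ge1-3\theta$ for all $k$. By (9), $K\delta\le3(1-3\theta)^{-2}<6$. Thus $\delta$ is below its upper endpoint, and $\chi_0=\chi_*$. This is the critical case.

**Computation.** By backward induction, $F_k,\sigma_k,\tau_k$ can be evaluated to any inverse-polynomial accuracy at polynomial cost. Indeed, $\bar F_{k+1}$ and $T_{F_{k+1}}$ are estimated by averaging polynomially many approximate evaluations of $F_{k+1}$, with exponentially small failure probability. The strongly monotone Lipschitz map $\sigma\mapsto U$ is inverted by a damped iteration, and the frame is found by the contraction in B.1. Both iterations contract at rates independent of $n$, so they tolerate small errors. The recursion has constant depth $K$.

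The fixed point above satisfies $q=\kappa(s_0)$ exactly, and it satisfies the required bounds on $\chi_k$ with margin $\theta$. Search a grid of mesh $c/n$ in $(\sqrt q,\delta,b_1,\dots,b_{K-1})$ that includes the face $\delta=K^{-2}$. At each point, estimate $s_k$ and $\chi_k^2$ within $c/n$ by simulating the reference process. Accept a point if its estimates meet the admissibility conditions with half the margin. For small $c$ and large $n$, with probability $1-o(1)$, some point is accepted and every accepted point is admissible. ∎

## C Query and time complexity analysis

Fix admissible parameters. They are independent of $G$.

### C.1 Key lemmas

**Proof of Lemma 3.** Let $A$ be the $2n\times n$ matrix obtained by stacking $\sigma-J\tau$ and $b\vartheta\tau$. Its least singular value is at least $c$ for every $J$. The minimizer is $w=\sqrt\vartheta\,A^+(\zeta;\zeta')$, where $A^+$ is the pseudoinverse. Given $J$, its density is proportional to $\exp(-n|Aw|^2/2\vartheta)$.

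Put $v=\vartheta+|\tau w|^2$. For fixed $w$, the vector $J\tau w$ has law $N(0,|\tau w|^2I/n)$. Therefore

$$\mathbb E_J\,e^{-n|Aw|^2/2\vartheta}=(\vartheta/v)^{n/2}\exp\Big(-\frac n2\Big[\frac{|\sigma w|^2}v+b^2\vartheta|\tau w|^2\Big]\Big).$$

Since $|\sigma w|^2=|w|^2-b^2|\tau w|^2$, the bracket equals

$$\frac{|w|^2}v+b^2\vartheta\frac{(v-1)^2}v-b^2(1-\vartheta)^2.$$

Let $p_v$ be the density of $N(0,vI/n)$. A deterministic multiple $f_J$ of $e^{-n|Aw|^2/2\vartheta}$ then satisfies

$$f(w):=\mathbb E_Jf_J(w)=p_v(w)\exp\Big(-\frac{nb^2\vartheta(v-1)^2}{2v}\Big).\tag{11}$$

*The normalizing constant.* Let $Z=\int f_J$. Under $p_1$, both $|w|$ and $v$ tend to $1$ in probability. So (11) gives $\mathbb EZ\ge e^{-o(n)}$.

Up to an additive constant, $\log Z=-\frac12\log\det A^TA$. Its gradient in $J$ has operator norm at most $\|A^+\|\|\tau\|\le C$. It is therefore a $C$-Lipschitz function of the standard Gaussian entries of $\sqrt nJ$. Gaussian concentration gives $\log\mathbb EZ\le\mathbb E\log Z+C$, and then $Z\ge e^{-o(n)}$ with probability $1-o(1)$.

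*Atypical sets.* Let $h$ be $1$-Lipschitz, fix $t\in(0,1)$, and put $E=\{w:|h(w)-\mathbb Eh(\xi)|>t\}$. Partition the range $[\vartheta,\infty)$ of $v$ at the points $v_j=(1+1/n)^j$. For $v\in(v_{j-1},v_j]$, we have $p_v\le\sqrt e\,p_{v_j}$.

There are $O(n)$ intervals with $|v_j-1|\le t/4$. For each of them, concentration gives $\int_Ep_{v_j}\le2e^{-cn}$. Over the other intervals, the suprema of the exponential factor in (11) have an exponentially small sum. Hence $\int_Ef\le e^{-c'n}$ for large $n$, and

$$\Pr(w\in E)\le\Pr(Z<e^{-c'n/2})+e^{c'n/2}\int_Ef=o(1).\qquad∎$$

The iterates depend on $G$, so we need a version of Lemma 3 that is uniform in the current point. For $1\le k<K$, define

$$\mathcal G_k=\{y:\ |y|\le3,\ |F_k(y)|\le2,\ \theta\le\vartheta_k(y)\le9\theta\}.$$

For $y\in\mathcal G_k$, let $w(y)$ be the minimizer of (3) at $y$. Put $\Delta_k(y,w)=F_{k+1}(y+\sqrt\delta\sigma_k(y)w)-F_k(y)$. We write $\mathbb E_\zeta$ for expectation over $\zeta,\zeta'$ alone.

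**Lemma 4 (Uniform transfer).** Let $h(y,u,w)$ be a deterministic function that is $C$-Lipschitz in $w$ and $n^C(1+|w|)$-Lipschitz in $(y,u)$, for $y\in\mathcal G_k$ and $u\in\mathbb R^n$ with $|u|\le C$. Then

$$\sup_{y,u}\big|\mathbb E_\zeta h(y,u,w(y))-\mathbb Eh(y,u,\xi)\big|=o(1),\tag{12}$$

$$\sup_y\big|\mathbb E_\zeta\,D^2G(F_k(y))\big[\Delta_k(y,w(y)),\Delta_k(y,w(y))\big]\big|=o(1).\tag{13}$$

*Proof.* Fix $(y,u)$, put $x=F_k(y)$, and evaluate $\kappa',\kappa''$ at $|x|^2$. The matrix $A$ of problem (3) has least singular value at least $c$, whatever $DG(x)$ is. For two such matrices,

$$A^+-A'^+=-A^+(A-A')A'^++(A^TA)^{-1}(A-A')^T(I-A'A'^+).$$

So $\mathbb E_\zeta h$ is a $C$-Lipschitz function of $DG(x)$ for $\|\cdot\|_2$.

Differentiating the covariance of $G$ shows that $DG(x)$ has the law of $\sqrt{\kappa'}J+\sqrt{\kappa''}\,\xi x^T$. The second term has expected $\|\cdot\|_2$-norm $O(n^{-1/2})$. On $\mathcal G_k$ we have $c\le\kappa'\le1$. So Lemma 3 applies to $\sigma_k$, $\sqrt{\kappa'}\tau_k$ and $b_k/\sqrt{\kappa'}$. Since $\mathbb E|w|^2\le C$, it gives

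$$\mathbb E\,\mathbb E_\zeta h-\mathbb Eh(y,u,\xi)\to0.$$

This holds along every sequence of deterministic $(y,u)$, hence uniformly.

The entries of $DG(x)$ have joint covariance at most $C/n$ times the identity. Thus $\mathbb E_\zeta h$ is a $C/n$-Lipschitz function of independent $N(0,1)$ variables. It deviates from its mean by $t$ with probability at most $2e^{-ct^2n^2}$. On $\mathcal E$, both terms in (12) are $n^C$-Lipschitz in $(y,u)$. A union bound over a net of size $e^{O(n\log n)}$ proves (12).

For (13), take $h=\langle u,\Delta_k(y,w)\rangle$ in (12). This gives $\sup_y|\mathbb E_\zeta\Delta_k|=o(1)$. It remains to bound $\operatorname{tr}(M\Sigma)$ uniformly over $y$ and unit vectors $u$, where $M=\sum_iu_iD^2G_i(x)$ and $\Sigma=\operatorname{Cov}_\zeta(\Delta_k)$. The Poincaré inequality gives $\|\Sigma\|\le C/n$.

Fix $(y,u)$, and let $Q$ be the orthogonal projection onto $x^\perp$. Differentiating the covariance of $G$ shows that $QMQ$ is independent of $DG(x)$. The matrix $\Sigma$ is a function of $DG(x)$. So, given $DG(x)$, the variable $\operatorname{tr}(MQ\Sigma Q)$ is centered Gaussian with variance

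$$\frac{2\kappa''}{n}\operatorname{tr}\big((Q\Sigma Q)^2\big)\le\frac C{n^2}.$$

The matrix $\Sigma-Q\Sigma Q$ has rank at most two, so it contributes $O(1/n)$ on $\mathcal E$. On that event, $\operatorname{tr}(M\Sigma)$ is $n^C$-Lipschitz in $(y,u)$. The same union bound proves (13). ∎

**Lemma 5 (Initial phase).** $y_0\approx Y_0$, and $|y_0-G(F_0(y_0))|\le\theta+o(1)$.

*Proof.* We use Gaussian conditioning, as in Bolthausen (2014). Let $y^0=\sqrt q\,z_0$ with $z_0$ standard. Put $x^j=F_0(y^j)$ and $y^{j+1}=G(x^j)$.

Orthonormalize $\psi(x^0),\dots,\psi(x^\ell)$ in order, choosing any new orthogonal direction when a vector lies in the previous span. Call the results $f_1,\dots,f_{\ell+1}$, and put $z_i=\mathbf Jf_i$. Each $f_i$ is determined by $z_0,\dots,z_{i-1}$ and is orthogonal to the earlier directions. Hence the $z_i$ are independent standard vectors. We have $y^j=z(a^j)$, where $z(a)=\sum_ia_iz_i$ and

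$$\langle a^{i+1},a^{j+1}\rangle=\kappa(\langle x^i,x^j\rangle).$$

The coefficient vectors have fixed dimension. By concentration and a finite net, any $O(1)$-Lipschitz function of $(z(a),z(a'))$ is within $o(1)$ of its mean, uniformly over bounded $a,a'$. Since $q=\kappa(s_0)+o(1)$, induction gives $|a^j|^2=q+o(1)$ and $|x^j|^2=s_0+o(1)$.

Let $a,a'$ be deterministic, with norm $\sqrt q$ and inner product $qt$. Let $\omega_l$ be the squared norm of the degree-$l$ Hermite component of $F_0(\sqrt q\,\xi)$. Since $\tau_0=DF_0$, we have $\sum_ll\omega_l=qg_0^2$. Therefore

$$\mathbb E|F_0(z(a))-F_0(z(a'))|^2=2\sum_l(1-t^l)\omega_l\le2(1-t)qg_0^2=g_0^2|a-a'|^2.$$

Also, $\kappa(s)-\kappa(s')\le\kappa'(s)(s-s')$ whenever $|s'|\le s$. Together these give

$$|a^{j+1}-a^j|^2\le\kappa'(s_0)|x^j-x^{j-1}|^2+o(1)\le\chi_0^2|a^j-a^{j-1}|^2+o(1).$$

Hence $|y^{\ell+1}-y^\ell|\le2(1-\theta)^\ell+o(1)\le\theta+o(1)$. Finally, $|a^\ell|^2=q+o(1)$ gives $y^\ell\approx Y_0$. ∎

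### C.2 Proof of Theorem 1

We work on $\mathcal E$ and first assume exact evaluations. Put $x_k=F_k(y_k)$ and $\rho_k=y_k-G(x_k)$.

**Stable case.** $F_0(y)$ is the mean of $F_K(Y_K)$ for the reference process started at $y$. So $|F_0-F_K|\le L\sqrt{K\delta}=L/\sqrt K$. Lemma 5 gives

$$|y_0-G(\Phi(y_0))|\le\theta+BL/\sqrt K+3Bm+o(1),$$

which is at most $3\varepsilon/4+o(1)$ for large $K$.

**Critical case: the iterates follow the reference process.** Let $h$ be $O(1)$-Lipschitz. By Lemma 1, so is

$$P_kh(y)=\mathbb Eh(y+\sqrt\delta\sigma_k(y)\xi).$$

The Poincaré inequality gives $\operatorname{Var}h(Y_{k+1})\le\operatorname{Var}P_kh(Y_k)+C/n$. By induction, all these variances are $O(1/n)$.

We show that $y_k\approx Y_k$ for all $k$. Lemma 5 covers $k=0$, and $h(y_1)=P_0h(y_0)+o(1)$ covers $k=1$. Suppose the claim holds for some $1\le k<K$. Apply it to the Lipschitz functions $|y|$, $|F_k(y)|$ and $\|\tau_k(y)\|_2$. Using the variance bound, we get

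$$|y_k|^2\le7+o(1),\qquad|x_k|^2=s_k+o(1),\qquad\vartheta_k(y_k)=1-\chi_k^2+o(1).$$

Since $2\theta-\theta^2\le1-\chi_k^2\le8\theta$, the point $y_k$ lies in $\mathcal G_k$, with a fixed margin, with probability $1-o(1)$.

The direction $w$ is a $C$-Lipschitz function of the fresh vectors $\zeta,\zeta'$. So concentration and (12) give

$$h(y_k,u,w)=\mathbb E_\xi h(y_k,u,\xi)+o(1)\tag{14}$$

for every $h$ as in Lemma 4, and every bounded $u$ determined by $G$ and the past. In particular, for an $O(1)$-Lipschitz $h$,

$$h(y_{k+1})=P_kh(y_k)+o(1)=\mathbb Eh(Y_{k+1})+o(1).$$

This completes the induction. The bounds on $|y_k|$ and $|x_k|$ also hold for $k=K$.

**Critical case: the residual stays small.** Fix $1\le k<K$, and write $\Delta=x_{k+1}-x_k=\sqrt\delta\,\tau w+R_k(y_k,w)$. Taylor's formula gives

$$\rho_{k+1}-\rho_k=\sqrt\delta\,\sigma w-DG(x_k)\Delta-\tfrac12D^2G(x_k)[\Delta,\Delta]+E_k,\qquad|E_k|\le B|\Delta|^3.\tag{15}$$

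We use three estimates.

1. By (14) and the Poincaré inequality, $|\Delta|\le L\sqrt\delta+o(1)$.
2. The function $y\mapsto\mathbb E|R_k(y,\xi)|$ is $O(1)$-Lipschitz. So (14) and $y_k\approx Y_k$ give $|R_k(y_k,w)|=e_k+o(1)$, where $e_k=\mathbb E|R_k(Y_k,\xi)|$.
3. In problem (3), $Aw$ is an orthogonal projection of $\sqrt\vartheta(\zeta;\zeta')$. So $|(\sigma-DG(x_k)\tau)w|^2\le18\theta+o(1)$.

The last two terms of (15) together have norm at most $B|\Delta|^2$. Therefore

$$|\rho_{k+1}-\rho_k|^2\le3\big(18\theta\delta+B^2e_k^2+B^2L^4\delta^2\big)+o(1).\tag{16}$$

Next take the inner product of (15) with $\rho_k$, which has norm at most $3+B$. The terms $\langle\rho_k,\sigma w\rangle$ and $\langle DG(x_k)^T\rho_k,\Delta\rangle$ are $o(1)$ by (14), because they have mean zero when $w$ is replaced by $\xi$. The quadratic term has conditional mean $o(1)$ by (13), and conditional variance $O(1/n)$ by the Poincaré inequality. Hence

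$$\langle\rho_k,\rho_{k+1}-\rho_k\rangle\le(3+B)BL^3\delta^{3/2}+o(1).\tag{17}$$

For the first step, concentration gives $|x_1-x_0|\le L\sqrt\delta+o(1)$. With Lemma 5, this yields $|\rho_1|\le\theta+(1+BL)\sqrt\delta+o(1)$.

Now sum (16) and (17) over $k$, using Lemma 2 and $K\delta\le6$. We obtain

$$|\rho_K|^2\le2\theta^2+324\theta+C_0K^{-1/2}+o(1),$$

where $C_0$ depends on $B$ and $L$ but not on $K$. Since $2\theta^2+324\theta<\varepsilon^2/5$, we can fix $K$ so that $|\rho_K|\le\varepsilon/2+o(1)$ and the bound in the stable case holds. Then

$$|y_K-G(\Phi(y_K))|\le|\rho_K|+3Bm\le3\varepsilon/4+o(1).$$

**Implementation.** Each Jacobian $DG(x_k)$ is computed by finite differences from $n+1$ queries. The total is at most $\ell+K(n+1)$ queries. By Appendix B.3, the flow is evaluated in polynomial time without queries.

With probability $1-o(1)$, the vectors $\xi,\zeta,\zeta'$ drawn in steps 2 to 4 have norm at most $2$, the queries lie in $\{|x|\le2\}$, and each $y_k$ used in step 4 lies in $\mathcal G_k$ with a margin. On this event and $\mathcal E$, each update is $n^C$-Lipschitz in the current point and in the evaluated quantities, in a neighborhood of the exact trajectory. There are constantly many updates. Errors of size $n^{-C'}$, for large enough $C'$, therefore change the output by $o(1)$.

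The argument applies to every sequence of maps $\Phi$, so the success probability is uniform in $\Phi$. ∎

### C.3 Proof of Theorem 2

Take $\alpha=\varepsilon/8$ in Proposition 1. For a monotone Lipschitz variational inequality on a compact convex set, the best of $t$ extragradient iterates has gap $O(\mathrm{Lip}\cdot\mathrm{diam}^2/\sqrt t)$ (Monteiro and Svaiter, 2010). So an $\eta$-equilibrium of the auxiliary game can be found in time polynomial in $N$ and $1/\eta$. By Proposition 1, this evaluates $\Phi$ within $\sqrt{\eta/\alpha}$.

Apply Theorem 1 with accuracy $\varepsilon/8$ to obtain $y$. Return a $1/n$-equilibrium $\mu$ of the auxiliary game at $y$. With probability $1-o(1)$, $G$ is $O(1)$-Lipschitz on the unit ball. Proposition 1 then gives $\operatorname{Expl}(\mu)\le\varepsilon/2+o(1)$. ∎

## D Proof of Theorem 3

Condition on the internal randomness of the algorithm, and count the feature mean $x$ of its output as one more query. Let $M$ be the total number of queries.

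As in Lemma 5, orthonormalize the lifted queries to obtain $f_1,\dots,f_M$. The vectors $z_j=\mathbf Jf_j$ are independent and standard, and $f_j$ is determined by $z_1,\dots,z_{j-1}$. Let $\Pi_j$ be the projection onto the span of $f_1,\dots,f_j$. For $v\in\mathbb R^M$, put $z(v)=\sum_jv_jz_j$ and $t_j=\sum_{i\le j}v_i^2$. If $v$ is the coefficient vector of $\psi(x)$, then

$$G(x)=z(v),\qquad t_j=|\Pi_j\psi(x)|^2,\qquad t_M=|v|^2=\kappa(|x|^2)\le q_*:=\kappa(1).$$

We show that an accurate output needs $t_M$ close to $q_*$, and that the sequence $t_j$ cannot get there.

**A barrier.** For small $\eta>0$, let $\varphi(t)$ be $(1+t)/\eta$ clipped to $[-1,1]$. Put $\Phi(y)_s=\varphi(\sqrt ny_s)/\sqrt n$. Let $\varrho(q,t)=\mathbb E\,\varphi(Z)\varphi(Z')$, where $Z,Z'$ are centered jointly Gaussian with variance $q$ and covariance $t$.

By the Hermite expansion, $\varrho(q,\cdot)$ is nonnegative and nondecreasing on $[0,q]$. The density of $Z$ near $-1$ is bounded uniformly in $q$, so $\varrho(q,q)\ge1-C\eta$. In this proof, $C$ depends only on $\kappa$.

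As $\eta\to0$ and $q\to q_*$, for fixed $t<q_*$,

$$\varrho(q,t)\to\varrho_*(t):=\mathbb E\operatorname{sgn}(1+Z)\operatorname{sgn}(1+Z').$$

As $t\uparrow q_*$, the quantity $1-\varrho_*(t)$ is of order $\sqrt{q_*-t}$. Since $\kappa'(1)>0$, we can fix $t_*\in(0,q_*)$ with

$$\kappa(\varrho_*(t_*))<t_*.\tag{18}$$

**Uniform estimates.** We claim that if $M/n$ is small enough in terms of $\eta$, then with probability $1-o(1)$, for all $j$ and all $v$ with $|v|^2\le q_*$,

$$|\Phi(z(v))|^2\ge1-C\eta,\qquad|\Pi_j\psi(\Phi(z(v)))|\le\sqrt{\kappa(\varrho(|v|^2,t_{j-1}))}+\eta.\tag{19}$$

Fix $v$ and $j$, and condition on $z_1,\dots,z_{j-1}$. Then $\Pi_j$ is fixed and has rank $j$. The map $\psi\circ\Phi$ is $C/\eta$-Lipschitz. So the Poincaré inequality bounds the conditional variance of $\Pi_j\psi(\Phi(z(v)))$ by $Cj/(n\eta^2)$.

The conditional mean of $\psi(\Phi(z(v)))$ is a Lipschitz function of $\sum_{i<j}v_iz_i$. Its squared norm has expectation $\kappa(\varrho(|v|^2,t_{j-1}))+o(1)$. To see this, take two conditionally independent copies of $z(v)$ and apply the law of large numbers to their coordinates.

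Gaussian concentration now gives both bounds in (19), with margin $\eta/2$, outside an event of probability $e^{-c_\eta n}$. The matrix $(z_1,\dots,z_M)$ has norm at most $3$ with probability $1-o(1)$. A union bound over $j$ and a net of $C_\eta^M$ coefficient vectors proves the claim.

**Conclusion.** Suppose that (19) holds and the output has exploitability at most $\eta^2$. In the notation of Example 2, let $\varphi_s$ be $u_s/\eta$ clipped to $[-1,1]$. Then

$$|u_s|-a_su_s\ge\eta(|\varphi_s|-a_s\varphi_s)\ge\eta(\varphi_s^2-a_s\varphi_s).$$

With $\hat x=\Phi(G(x))$, averaging over $s$ gives $|\hat x|^2-\langle x,\hat x\rangle\le\eta$. Together with $|x|\le1$ and (19), this yields $|x-\hat x|^2\le C\eta$. Hence $t_M\ge q_*-C\sqrt\eta$, and

$$\sqrt{t_j}\le\sqrt{\kappa(\varrho(t_M,t_{j-1}))}+C\sqrt\eta\qquad\text{for all }j.$$

Choose $\eta$ small enough. Then $t_M>t_*$, and by (18), $t_{j-1}\le t_*$ implies $t_j\le t_*$. Since $t_0=0$, induction gives $t_M\le t_*$, a contradiction. The theorem follows for any $c\le\eta^2$ that is small enough for (19). ∎
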